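\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathcal{R}}

\title{Exponential Lower Bounds for Stochastic Training of Randomly Initialized
Deep Quantum Data Re-uploading Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-qubit data re-uploading models with many encoding layers have been observed to fit their training data and then predict at chance. Wang, Tao and Wu claimed that no choice of parameters can do better, however often the data are uploaded. We show that this claim is false and prove lower bounds on training in its place. On their Gaussian task, one qubit reaches any prescribed error with a number of repetitions $P$ that does not grow with the number of encoding layers $L$. Our main theorem concerns $N$-qubit circuits whose unrestricted trainable gates start from Haar measure and are updated on one fresh example at a time. The update may be any memoryless rule that respects the gauge symmetry of the circuit, such as exact Riemannian stochastic gradient descent (SGD) with any loss and step size. If $L\geq C2^N$ and one encoded angle per layer has bounded conditional density, then for \emph{every} labeling the law of the parameters after $T$ steps is within total variation distance $T(eP)^{-cL}$ of Haar measure. For smooth losses and small steps we prove a version for arbitrary data, in terms of a collision probability. For one qubit and fixed $P$ we also treat ordinary minibatch SGD with momentum on Gaussian-initialized rotation angles. With Gaussian-perturbed data, a polynomial loss and step size at most $1/L$, it stays at chance for $e^{cL}$ steps, even when it reuses a sufficiently large training set throughout.
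\end{abstract}

\section{Introduction}

A data re-uploading model~\cite{perez} alternates gates that encode classical features with gates that are trained. A small register can process a long feature vector in this way. The vector is cut into $L$ chunks, each chunk gets an encoding layer, and the whole sequence is repeated $P$ times. The practical question is whether such a circuit, once trained, predicts well on new data.

Wang, Tao and Wu~\cite{wtw} found experimentally that it does not. As $L$ grows, the test error rises to $1/2$. More repetitions lower the training error but bring this rise on sooner. They proved that for $P=1$ and independent Gaussian features the average output state approaches the maximally mixed state, whatever the parameters. They stated the same conclusion for all $P$, which would make the failure a property of the architecture.

That extension is false already for $P=2$, and a bounded number of repetitions solves their Gaussian task to any fixed accuracy (Subsec.~\ref{sec:rep}). For $P\geq2$, therefore, no bound that is uniform in the parameters can explain the failure on this task. An explanation has to follow the training process. The usual barren plateau argument does not supply one, because on a single qubit the gradient on each example is large.

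\subsection{Contributions}

We prove that stochastic training from a random start needs exponentially many steps to beat chance, in three settings.

The main result (Theorem~\ref{thm:main}) treats unrestricted trainable gates, Haar initialization, and memoryless gauge-covariant updates on fresh single examples. It assumes $L\geq C2^N$ and a bounded conditional density for one angle in each layer. For $(eP)^{\Omega(L)}$ steps, the trained parameter vector is then statistically indistinguishable from a new random initialization. Nothing is assumed about the labels, the loss or the step size, and no noise is added to the gradients. The lower bound grows with the number of repetitions.

The second result (Theorem~\ref{thm:data}) removes all assumptions on the data and the width, for Riemannian SGD with a smooth loss and small steps. Its bound involves one number, a smoothed probability that two independent examples have nearly the same encoding. This makes quantitative one direction of the suggestion in~\cite[App.~H]{wtw} that the effective dimension of the data is what matters.

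The third result (Theorem~\ref{thm:batch}) shows that the obstruction does not depend on exact symmetry. For one qubit, fixed $P$, Gaussian-perturbed data and polynomial losses, it covers rotation angles, Gaussian initialization, minibatches, momentum and exponentially many epochs. It requires a step size at most $1/L$ and a training set above a polynomial threshold.

Together with the construction of accurate parameters (Theorem~\ref{thm:exist}), these results give an exponential separation on the Gaussian task of~\cite{wtw}. The model contains an accurate classifier, and $O(L\log L)$ examples suffice to identify one. The training methods above stay at chance for $e^{\Omega(L)}$ steps.

\subsection{Related Work}

\textbf{Data Re-uploading.} Concentration of the average encoded state was proved by Li et al.~\cite{li} and extended to trainable intermediate gates in~\cite{wtw}. Both proofs use each feature once. Gradients and frequency profiles of re-uploading models are studied in~\cite{barthe}, stalled training of single-qubit circuits in~\cite{poppel}, and limits imposed by fixed entanglers in~\cite{xu}. We know of no earlier lower bound, exponential in $L$ at fixed width, on training a re-uploading model that can represent the target.

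\textbf{Barren Plateaus.} Barren plateaus~\cite{mcclean}, including those induced by the data set~\cite{subtle}, are estimates at random parameters that decay with the number of qubits. McClean et al.~\cite{mcclean} already observed that sampling noise then turns optimization into a random walk. Here the walk is driven by the examples themselves, and the task is to control its law at late times. Our collision probability is related to the concentration of quantum kernels~\cite{kernel}, which Appel~\cite{appel} links empirically to fractal dimension.

\textbf{Lower Bounds for SGD.} Most lower bounds for gradient methods perturb the gradient~\cite{shamir,abbeboix}. Exact SGD is harder to limit, since on specially designed networks it simulates any efficient learner~\cite{abbesandon}. Ben Arous et al.~\cite{benarous} and Barzilai and Shamir~\cite{barzilai} analyze it directly by tracking alignment with hidden directions. The latter obtain, among other results, a bound of $\exp(D^{1/3})$ steps for a periodic target in dimension $D$. Those bounds rely on a hard target, whereas Theorem~\ref{thm:main} holds for all targets and controls the full law of the parameters. Equivariance has been used for lower bounds through a fixed group acting on the inputs~\cite{ng,abbeboix}. Our group acts on the parameters and changes with each example.

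\textbf{Techniques.} Bounding total variation by character ratios goes back to Diaconis and Shahshahani~\cite{ds}, and reducing interleaved products to conjugacy classes follows Gowers and Viola~\cite{gv}. We prove the character estimates we need; see~\cite{agl} for much more general ones. Bounding a fixed subspace by generation with conjugates is a standard device for finite groups~\cite{gs}. Theorem~\ref{thm:exist} combines a simplified form of randomized refocusing~\cite{schl} with the Lie bracket argument of ensemble control~\cite{lk}. Theorem~\ref{thm:batch} uses an exponential drift argument in the style of Hajek~\cite{hajek}.

\section{Preliminaries}

\subsection{Data Re-uploading}

We use the circuit of~\cite{wtw}. Put $d=2^N$, $n=PL$ and $R(\phi)=R_z(\phi_3)R_y(\phi_2)R_z(\phi_1)$, where $R_z(t)=e^{-itZ/2}$ and $R_y(t)=e^{-itY/2}$. A feature vector $x\in\mathbb{R}^{3NL}$ consists of triples $x_{l,q}=(x_{l,q,1},x_{l,q,2},x_{l,q,3})$, one for each layer $l$ and qubit $q$. The encoding layers are $R_l(x)=\bigotimes_{q=1}^N R(x_{l,q})$, extended by $R_{l+L}=R_l$. For $\theta=(U_1,\dots,U_n)\in\SU(d)^n$ set
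\[
V(x,\theta)=U_nR_n(x)\cdots U_1R_1(x),\qquad
\rho(x,\theta)=V\ket{0}\!\bra{0}V^\dagger,\qquad
h_\theta(x)=\Tr[H\rho(x,\theta)].
\]
The observable satisfies $H^2=I$ and $\Tr H=0$. For classification it is $Z$ on the first qubit. We write $\mu$ for Haar probability measure on $\SU(d)^n$.

\subsection{Supervised Learning}

Examples $(x,y)$ are drawn independently from a fixed distribution. For a measurable score $\varphi(h,y)\in[0,1]$, define
\[
\err_\varphi(\theta)=\E\,\varphi(h_\theta(x),y),\qquad
\overline{\err}_\varphi=\E\,\varphi(\bra{\psi}H\ket{\psi},y),
\]
where $\psi$ is a uniformly random state independent of $(x,y)$. Thus $\overline{\err}_\varphi$ is the score of a random guess. For labels $y=\pm1$, the prediction error of~\cite{wtw} is $\err(\theta)=\E[1-yh_\theta(x)]/2$. The misclassification probability is $\Pr[yh_\theta(x)\leq0]$. A random guess scores $1/2$ on both.

\begin{definition}
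The features are \emph{$K$-spread} if, for each $l$, the conditional law of $x_{l,1,2}\bmod 2\pi$ given $x_{1,1,2},\dots,x_{l-1,1,2}$ has Lebesgue density at most $K$. The data are \emph{$\sigma$-perturbed} if $x=z+\sigma\xi$, where $(z,y)$ is arbitrary and $\xi$ is an independent standard Gaussian vector.
\end{definition}

The first condition places no restriction on the labels. The second implies the first with $K=(2\pi)^{-1}+(2\pi\sigma^2)^{-1/2}$, and it includes Gaussian classes with covariances at least $\sigma^2I$. Both allow strongly correlated features.

\subsection{Training Rules}

A \emph{gauge transformation for $x$} is a map $\gamma(U_1,\dots,U_n)=(A_1U_1A_1',\dots,A_nU_nA_n')$, with fixed $A_j,A_j'\in\SU(d)$, such that $\rho(x,\gamma\theta)=\rho(x,\theta)$ for all $\theta$.

\begin{definition}
An \emph{update rule} is a measurable family of Markov kernels $Q_{x,y}$ on $\SU(d)^n$. It is \emph{covariant} if $Q_{x,y}(\gamma\theta,\gamma S)=Q_{x,y}(\theta,S)$ for every $\theta$, every Borel set $S$ and every gauge transformation $\gamma$ for $x$. In \emph{online training}, $\theta_0\sim\mu$ and $\theta_t\sim Q^{(t)}_{x_t,y_t}(\theta_{t-1},\cdot)$, with a fresh example at each step and a prescribed sequence of rules $Q^{(t)}$.
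\end{definition}

The basic example is Riemannian SGD for the Hilbert--Schmidt metric (see e.g.~\cite{miao}). For a loss $\ell(h,y)$ with derivative $\ell'$ in $h$, it updates all gates at once by
\begin{equation}\label{eq:sgd}
U_j\leftarrow\exp\!\big(-\eta\,\ell'(h,y)\,S_j^\dagger[H,\rho]S_j\big)\,U_j,
\qquad S_j=U_nR_n\cdots U_{j+1}R_{j+1}.
\end{equation}
This is a geodesic step along the negative gradient. Gauge transformations are isometries that preserve the loss on the current example, so the rule is covariant for every $\ell$ and $\eta$. Where $\ell'$ is undefined we leave $\theta$ unchanged. Covariance survives norm clipping, gate-dependent step sizes, line search, natural-gradient preconditioning on the current example, and taking several steps on that example.

\section{Main Results}

Subsec.~\ref{sec:layers} and Subsec.~\ref{sec:data} bound the law of the trained parameters. Subsec.~\ref{sec:rep} shows that accurate parameters exist. Subsec.~\ref{sec:error} turns to the prediction error and to minibatch training. All proofs are in the appendices.

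\subsection{Dependence on the Number of Encoding Layers}\label{sec:layers}

Start from Haar measure and take one step on a fixed example $(x,y)$. The new law can be far from Haar measure. By covariance, however, its density depends on the parameters only through the state $\rho(x,\theta)$. In a deep circuit the states of two independent examples are almost independent as functions of $\theta$. Averaging over the example therefore flattens the density again. Haar measure is almost stationary, and the errors of successive steps at most add.

\begin{theorem}\label{thm:main}
For every $K$ there are $c,C>0$ with the following property. Let $N,P\geq1$ and $L\geq C2^N$. Let the features be $K$-spread and the labels arbitrary. Then online training with any covariant rules satisfies, for all $T$,
\[
\|\Law(\theta_T)-\mu\|_{\TV}\leq T\,(eP)^{-cL}.
\]
\end{theorem}

The law is taken over the initialization, the examples and any randomness of the rules. The parameters may travel far, and a rule may even fit each incoming example exactly.

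\subsection{Dependence on the Data Distribution}\label{sec:data}

Real data may be discrete or lie on a low-dimensional set. For independent feature vectors $x,x'$ define
\begin{equation}\label{eq:kappa}
\Delta(x,x')^2=\sum_{l=2}^L\Big(1-\frac{|\Tr[R_l(x)^\dagger R_l(x')]|^2}{d^2}\Big),
\qquad
\kappa=\E\,e^{-P\Delta(x,x')^2/24}.
\end{equation}
The collision probability $\kappa$ involves neither the labels nor the trainable gates.

\begin{theorem}\label{thm:data}
Let $N,L,P$ and the data distribution be arbitrary. Suppose that $\ell(\cdot,y)$ is $C^2$ on $[-1,1]$, with $|\ell'|+|\ell''|\leq\Lambda$ for all $y$. Fix $a\in(0,1)$. Then online training by~\eqref{eq:sgd} with step sizes $0\leq\eta_t\leq a/(2n\Lambda)$ satisfies
\[
\|\Law(\theta_T)-\mu\|_{\TV}\leq \frac T2\,(1-a)^{-d/2}\sqrt{\kappa}.
\]
In particular, the bound is at most $T\sqrt\kappa$ when $a\leq1/d$.
\end{theorem}

The scale $1/n$ is natural: a step of that size changes the output on the current example by order one. For $K$-spread features and $L\geq2$ we show that $\kappa\leq(eP)^{-cL}$ at every width. Suppose instead that the data have dimension at least $k$ in the sense that $\Pr[\Delta\leq r]\leq(r/r_0)^k$ for all $r$. Then
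\[
\kappa=\int_0^\infty e^{-t}\Pr[P\Delta^2\leq24t]\,dt\leq\Gamma(k/2+1)\Big(\frac{24}{Pr_0^2}\Big)^{k/2}.
\]

\subsection{Dependence on the Number of Repetitions}\label{sec:rep}

Theorem~3.2 of~\cite{wtw} asserts that, for independent Gaussian features, $\E h_\theta(x)\to0$ as $L\to\infty$ for all $P$ and $\theta$. Here is a counterexample. Let $O_l\in\SO(3)$ be the Bloch rotation of $R(x_{l,1})$, and put $W=O_L\cdots O_1$. Take $N=1$, $P=2$ and trivial trainable gates, so that $h=(W^2)_{zz}$. The second moments of $W$ converge to those of a Haar rotation (Lemma~\ref{lem:mix} with $P=1$). Hence
\[
\E h=\sum_i\E[W_{zi}W_{iz}]\longrightarrow\frac13 .
\]
The proof in~\cite[App.~D]{wtw} absorbs the later repetitions into a new observable. That observable acts on auxiliary qubits that store $x$, while the single-upload estimate concerns the working qubits only. The single-upload theorem itself is not affected.

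More repetitions remove the effect of the later layers almost entirely.

\begin{theorem}\label{thm:exist}
Let $f:\SO(3)^m\to[-1,1]$ be continuous and let $\epsilon>0$. There is $P=P(f,\epsilon)$ such that, for every $N$, every $L\geq m$ and every feature distribution, some parameters of the classification model satisfy
\[
\E\,|h_\theta(x)-f(O_1,\dots,O_m)|\leq\epsilon .
\]
\end{theorem}

Consider the Gaussian task of~\cite[Sec.~4.1]{wtw} with $N=1$. Given the class, the coordinates are independent with variance $0.8$. The $i$-th has mean $\pi(i\bmod8)/8$ if $y=1$, and this mean is shifted by $\pi$ if $y=-1$. Let $\mu_l$ be the mean of $x_{l,1,2}$ in the first class, let $8$ divide $m$, and put
\[
s=\sum_{l\leq m}\cos\mu_l\,(O_l)_{zz}=\sum_{l\leq m}\cos\mu_l\cos x_{l,1,2}.
\]
Given $y$, this has mean $ye^{-0.4}m/2$ and variance at most $m/2$. Take $f$ to be $s$ clipped to $[-1,1]$. By Chebyshev's inequality and Theorem~\ref{thm:exist}, for each $\epsilon>0$ there is one $P$ with
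\begin{equation}\label{eq:good}
\min_\theta\err(\theta)\leq\epsilon\qquad\text{for all large }L.
\end{equation}

\subsection{Bounds on the Prediction Error}\label{sec:error}

Accurate parameters have very small Haar measure, so online training misses them.

\begin{corollary}\label{cor:error}
For every data distribution, every score $\varphi$ and every $\epsilon>0$,
\[
\Pr\big[|\err_\varphi(\theta_T)-\overline{\err}_\varphi|>\epsilon\big]\leq\frac{\kappa}{4\epsilon^2}+\|\Law(\theta_T)-\mu\|_{\TV}.
\]
Under the assumptions of Theorem~\ref{thm:main}, put $\epsilon=(eP)^{-cL/4}$. Then, with probability at least $1-2\epsilon$, all iterates with $t\leq1/\epsilon$ satisfy $|\err_\varphi(\theta_t)-\overline{\err}_\varphi|\leq\epsilon$.
\end{corollary}

This covers classification and bounded regression scores, and it allows the best iterate to be selected afterwards.

In practice one trains rotation angles, averages over minibatches and reuses examples. Each of these falls outside the symmetry argument. For one qubit we treat them together by a different method. Write the gate after layer $l$ in repetition $p$ as $R(\theta_{p,l})$, so that now $\theta\in\mathbb{R}^{3PL}$. Start from independent $\mathcal N(0,1)$ coordinates and $v_0=0$, and iterate
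\begin{equation}\label{eq:batch}
v_{t+1}=\beta v_t+(1-\beta)\bar g_t,\qquad \theta_{t+1}=\theta_t-\eta v_{t+1}.
\end{equation}
Here $\bar g_t$ is the average Euclidean gradient of the loss at $\theta_t$ over $B$ examples. These are sampled with replacement from a fixed training set of $M$ independent examples. The value $M=\infty$ stands for fresh examples.

\begin{theorem}\label{thm:batch}
Let $N=1$. Fix $P$, $\sigma>0$, $\beta\in[0,1)$ and a loss for which $\ell(\cdot,\pm1)$ are nonconstant polynomials. There are $c,C>0$ with the following property. Suppose that the data are $\sigma$-perturbed with labels $\pm1$, and that
\[
L\geq C,\qquad 0<\eta\leq1/L,\qquad B\geq1,\qquad M\geq CL(B/\eta)^2\log(B/\eta).
\]
Then, with probability at least $1-e^{-cL}$, the iterates of~\eqref{eq:batch} satisfy
\[
\big|\err(\theta_t)-\tfrac12\big|\leq e^{-cL}\qquad\text{for all }t\leq e^{cL}.
\]
\end{theorem}

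For example, with the square loss, constant $B$ and $\eta=1/L$, a training set of size $CL^3\log L$ can be traversed exponentially often without progress. The proof shows that useful parameters need near-coincidences between gates in different repetitions. In their absence the gradient has almost no mean, and its fluctuations drive the repetitions apart.

The obstacle is not a shortage of examples. For fixed $P$ and $\epsilon$, the output is $3PL$-Lipschitz in the sup norm of the angles. A grid and Hoeffding's inequality then show that $O(L\log L)$ examples make the training error uniformly $\epsilon/2$-close to $\err$, with high probability. In the setting of~\eqref{eq:good}, a global minimizer of the training error therefore has prediction error at most $2\epsilon$.

\section{Relation to Experiments}

We report no new experiments. Those of~\cite{wtw} use Adam on small training sets, which our theorems do not cover, so the comparison is qualitative. Their test error approaches $1/2$ sooner when $P$ is larger, and the bounds of Theorems~\ref{thm:main} and~\ref{thm:data} move in the same direction. They attribute the good performance on MNIST to features with nearly zero variance, and such features contribute little to $\Delta$ in~\eqref{eq:kappa}.

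They also give a strongly correlated Gaussian data set on which training succeeds at the depths tested~\cite[App.~H]{wtw}. Its covariance is $0.008I+0.792\,\mathbf 1\mathbf 1^\top$, so it is $\sigma$-perturbed with $\sigma^2=0.008$. For the methods of Theorems~\ref{thm:main} and~\ref{thm:batch}, this correlation can only postpone the failure to larger $L$.

\section{Discussion}

Repeated uploading can restore the predictive power of a deep narrow circuit, but in the settings above stochastic training from a random start does not reach it. Lemma~\ref{lem:mix} shows what is missing. For one qubit, fixed $P$ and $\sigma$-perturbed data, a constant advantage requires that, in all but boundedly many layers, two repetitions have nearly equal or opposite middle angles. This suggests tying parameters across repetitions or initializing them together. We do not prove that either remedy succeeds.

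Our bounds concern specific families of algorithms and a fixed encoding. They leave open Adam, full-batch descent, the reuse of small training sets, trainable input weights, and multi-qubit circuits with only local trainable gates. The constants in Theorem~\ref{thm:batch} come from compactness and depend on $P$. Those in Theorem~\ref{thm:main} depend only on $K$.

\appendix

\section{Character Estimates}

We use the following standard facts~\cite{gw}. The $L^2$ space of pure states in $\mathbb C^d$, with the uniform probability measure, is an orthogonal sum $\bigoplus_{k\geq0}\mathcal H_k$ of inequivalent irreducible representations of $\SU(d)$. The space $\mathcal H_0$ consists of the constants. As a representation of $\mathrm U(d)$, $\mathcal H_k$ has highest weight $(k,0,\dots,0,-k)$ and dimension
\begin{equation}\label{eq:dim}
m_k=b_k\binom{k+d-2}{d-2}^2\leq(eb_k)^{2d-1},\qquad b_k=1+\frac{2k}{d-1}.
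\end{equation}
The inequality follows from $\binom{k+d-2}{d-2}\leq\binom{k+d-1}{d-1}\leq(eb_k)^{d-1}$. For $j\geq3$, the representation $(p,0,\dots,0,-q)$ of $\mathrm U(j)$ restricts to $\mathrm U(j-1)$ as the multiplicity-free sum of $(p',0,\dots,0,-q')$ over $0\leq p'\leq p$ and $0\leq q'\leq q$.

Let $r_k(g)$ be the character of $\mathcal H_k$ divided by $m_k$, and put $F(g)=|\Tr g|^2/d^2$.

\begin{lemma}\label{lem:char}
Let $d$ be even, $k\geq1$ and $g\in\SU(d)$. For any two distinct eigenvalues $z,z'$ of $g$,
\[
|r_k(g)|\leq1-\frac{1-F(g)}{24},\qquad |r_k(g)|\leq\frac{2}{b_k|z-z'|}.
\]
The first bound also holds when $g$ is scalar.
\end{lemma}

\begin{proof}
We may assume that $g$ is diagonal.

\emph{First bound.} Match the coordinates in pairs, and let $s_a$ be half the distance between the two eigenvalues in pair $a$. The average of $|z_i-z_j|^2/4$ over all $i,j$ is $(1-F)/2$. Averaging over matchings, we can therefore arrange that
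\[
\sum_{a=1}^{d/2}s_a^2\geq\frac{d(1-F)}4,\qquad s_1\geq\dots\geq s_{d/2}\geq s_{d/2+1}:=0.
\]
Let $G_a\cong\SU(2)$ act on pair $a$. Write $g=t\,g_1\cdots g_{d/2}$, where $t$ is scalar on each pair and $g_a\in G_a$ has eigenvalues $e^{\pm i\tau_a}$ with $|\sin\tau_a|=s_a$. Decompose $\mathcal H_k$ into irreducible representations of $\prod_aG_a$ on which $t$ is scalar.

Pairing consecutive weights shows that a nontrivial normalized irreducible character of $\SU(2)$ has modulus at most $(1+2|\cos\tau_a|)/3\leq1-s_a^2/3$ at $g_a$. Let $q_a$ be the fraction of the dimension of $\mathcal H_k$ in components on which $G_1\times\dots\times G_a$ acts nontrivially, with $q_0=0$. Using the first nontrivial factor of each component gives
\[
1-|r_k(g)|\geq\frac13\sum_a(q_a-q_{a-1})s_a^2=\frac13\sum_aq_a(s_a^2-s_{a+1}^2).
\]
The copies of $\SU(2)$ on the coordinates $(i,i+1)$ generate $\SU(d)$. Split them by the parity of $i$. They are then contained in at most $2\lceil d/(2a)\rceil\leq2d/a$ conjugates of $G_1\times\dots\times G_a$. The fixed subspaces of these conjugates each have codimension $q_am_k$, and their intersection is zero. Hence $q_a\geq a/(2d)$, and
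\[
1-|r_k(g)|\geq\frac1{6d}\sum_as_a^2\geq\frac{1-F}{24}.
\]

\emph{Second bound.} Put $z,z'$ in the first two coordinates and restrict successively down to $\mathrm U(2)$. The components are indexed by two chains of the form $k\geq p_{d-1}\geq\dots\geq p_2\geq0$, so there are $m_k/b_k$ of them. The remaining diagonal entries of $g$ act on each component by a phase. A component of dimension $j$ contributes a term of modulus $|z^j-z'^j|/|z-z'|\leq2/|z-z'|$ to the character. Summing proves the bound.
\end{proof}

\section{Proof of Dependence on the Number of Encoding Layers}\label{app:main}

\subsection{Decorrelation of Different Examples}

For fixed $x$, put $W_0=I$ and $W_j=U_jR_j(x)\cdots U_1R_1(x)$. The map $\theta\mapsto(W_1,\dots,W_n)$ is a homeomorphism. Under $\mu$, these matrices are independent and Haar distributed. For a second feature vector $x'$, write $g_j=R_j(x)^\dagger R_j(x')$.

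\begin{lemma}\label{lem:decor}
Let $f^{x,y}$ be a measurable, uniformly bounded family of real mean-zero functions on pure states, with components $f_k^{x,y}\in\mathcal H_k$. Then, for independent examples $(x,y)$ and $(x',y')$,
\[
\int\big(\E f^{x,y}(\rho(x,\theta))\big)^2d\mu(\theta)
\leq\E\sum_{k\geq1}\|f_k^{x,y}\|_2\,\|f_k^{x',y'}\|_2\prod_{l=2}^L|r_k(g_l)|^P
\leq\kappa\sup_{x,y}\|f^{x,y}\|_2^2 .
\]
\end{lemma}

\begin{proof}
Fix both examples. Substituting $U_j=W_jW_{j-1}^{-1}R_j(x)^\dagger$ gives
\[
V(x',\theta)=W_n\,(W_{n-1}^{-1}g_nW_{n-1})\cdots(W_1^{-1}g_2W_1)\,g_1 .
\]
Regard a function of pure states as a function on $\SU(d)$ through $V\mapsto V\ket0\!\bra0V^\dagger$. An element $f'$ of $\mathcal H_k$ is then a matrix coefficient of that representation. By Schur's lemma, a Haar-random conjugate of $g_j$ averages to $r_k(g_j)I$ in it. Therefore
\[
\E_\theta\big[f'(V(x',\theta))\mid W_n\big]=f'(W_ng_1)\prod_{j=2}^nr_k(g_j).
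\]
The function $W_n\mapsto f'(W_ng_1)$ is a matrix coefficient of the same representation and has the same norm. Since $V(x,\theta)=W_n$, Schur orthogonality removes all terms with unequal indices $k$. Cauchy--Schwarz bounds the remaining ones.

Each of $g_2,\dots,g_L$ occurs $P$ times in the product, and the other factors have modulus at most one. Expanding the square and averaging over the examples gives the first inequality. By Lemma~\ref{lem:char}, $\prod_{l=2}^L|r_k(g_l)|^P\leq e^{-P\Delta^2/24}$ for all $k\geq1$. Cauchy--Schwarz in $k$ now gives the second.
\end{proof}

\subsection{Effect of One Update}

Let $Q=\E Q_{x,y}$ be the kernel of one training step. Let $\nu_{x,y}$ be the law of $\rho(x,\theta)$ when $\theta\sim\mu Q_{x,y}$.

\begin{lemma}\label{lem:step}
Every covariant rule satisfies
\begin{equation}\label{eq:step}
4\|\mu Q-\mu\|_{\TV}^2\leq\sum_{k\geq1}m_k\,\E\prod_{l=2}^L|r_k(g_l)|^P .
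\end{equation}
If every $\nu_{x,y}$ has density at most $A$ with respect to the uniform law, then also $4\|\mu Q-\mu\|_{\TV}^2\leq A\kappa$.
\end{lemma}

\begin{proof}
Fix $(x,y)$. Take $a_1,\dots,a_{n-1}\in\SU(d)$, put $a_n=I$, and take $b\in\SU(d)$ fixing the line through $\ket0$. In terms of the gates, the map $(W_j)_{j=1}^n\mapsto(a_jW_jb)_{j=1}^n$ reads
\[
U_1\mapsto a_1U_1R_1bR_1^\dagger,\qquad U_j\mapsto a_jU_jR_ja_{j-1}^{-1}R_j^\dagger\quad(j\geq2).
\]
It preserves $\rho(x,\cdot)$, so it is a gauge transformation. These maps form a compact group whose orbits are exactly the fibres of $\rho(x,\cdot)$. An invariant probability measure is thus determined by its image on pure states. Averaging test functions over the group shows that it depends weakly continuously on that image.

The measure $\mu$ is invariant, and by covariance so is $\mu Q_{x,y}$. Suppose first that the $\nu_{x,y}$ have uniformly bounded densities $1+f^{x,y}$. Then $\mu Q_{x,y}$ has density $1+f^{x,y}(\rho(x,\theta))$ with respect to $\mu$. Hence
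\[
4\|\mu Q-\mu\|_{\TV}^2\leq\int\big(\E f^{x,y}(\rho(x,\theta))\big)^2d\mu(\theta).
\]
If the densities are at most $A$, then $\|f^{x,y}\|_2^2\leq A$, and Lemma~\ref{lem:decor} gives the second claim. For an orthonormal basis $(Y_i)$ of $\mathcal H_k$ we have $\sum_i|Y_i|^2\equiv m_k$. So
\[
\|f_k^{x,y}\|_2^2=\sum_i\Big|\int\overline{Y_i}\,d\nu_{x,y}\Big|^2\leq m_k,
\]
and Lemma~\ref{lem:decor} gives~\eqref{eq:step}.

In general, smooth each $\nu_{x,y}$ by the heat kernel on pure states for time $\tau$, and lift it to the corresponding invariant measure. The smoothed densities are uniformly bounded, so the average of the lifts satisfies~\eqref{eq:step}. This average converges weakly to $\mu Q$ as $\tau\to0$. Total variation is lower semicontinuous under weak convergence, which finishes the proof.
\end{proof}

Markov kernels contract total variation. Telescoping therefore gives
\begin{equation}\label{eq:tele}
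\|\Law(\theta_T)-\mu\|_{\TV}\leq\sum_{t=1}^T\|\mu Q^{(t)}-\mu\|_{\TV}.
\end{equation}

\subsection{Effect of Encoding Layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x'$. Put $\alpha_l=\arccos\cos x_{l,1,2}$, define $\alpha_l'$ in the same way, and let $u_l=|\alpha_l-\alpha_l'|/\pi\in[0,1]$. The Bloch rotations of $R(x_{l,1})$ and $R(x'_{l,1})$ send the north pole to points with polar angles $\alpha_l$ and $\alpha_l'$. Their quotient therefore has rotation angle $\phi_l\in[\pi u_l,\pi]$, and $\sin(\phi_l/2)\geq u_l$.

Since $g_l$ is a tensor product, $F(g_l)\leq\cos^2(\phi_l/2)$, and $g_l$ has two eigenvalues at distance $2\sin(\phi_l/2)$. Lemma~\ref{lem:char} gives
\[
|r_k(g_l)|^P\leq w_{b_k}(u_l),\qquad w_b(u)=\min\{e^{-Pu^2/24},\,1/(bu)\}.
\]

Condition on $x_{1,1,2},\dots,x_{l-1,1,2}$. The spread assumption gives $\Pr[u_l\leq t]\leq K't$ with $K'=4\pi K$. For $b\geq1$, the conditional expectation of $w_b(u_l)$ is then bounded by each of
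\[
\varrho:=\tfrac12+\tfrac12e^{-1/(96K'^2)},\qquad
K'\int_0^\infty e^{-Pu^2/24}du=K'\sqrt{6\pi/P},\qquad
(1+K')\,b^{-1/2}.
\]
The first uses $\Pr[u_l>1/(2K')]\geq1/2$. The third uses $w_b(u)\leq(bu)^{-1/2}$ and $\E u_l^{-1/2}\leq1+K'$. The minimum of the three is at most $\varrho^{1-\lambda}\big(C_K(Pb)^{-1/4}\big)^\lambda$ for every $\lambda\in[0,1]$. As $\varrho<1$, a small $\lambda$ makes this at most $(ePb)^{-c_1}$, with $c_1=\lambda/4$ depending only on $K$.

Put $s=c_1(L-1)$. Taking conditional expectations one layer at a time, and then averaging over $x'$, yields
\begin{equation}\label{eq:layers}
\E\prod_{l=2}^L|r_k(g_l)|^P\leq(ePb_k)^{-s},\qquad \kappa\leq(eP)^{-s}.
\end{equation}
The second estimate is the case $b=1$ and needs no condition on $N$.

Choose $C$ so that $L\geq Cd$ implies $s\geq4d+2$. By~\eqref{eq:dim}, the right side of~\eqref{eq:step} is at most
\[
(eP)^{-s/2}\sum_{k\geq1}(eb_k)^{2d-1-s/2}
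\leq(eP)^{-s/2}\sum_{k\geq1}b_k^{-2}
\leq d\,(eP)^{-s/2}\leq(eP)^{-s/4}.
\]
Now~\eqref{eq:tele} proves the theorem with $c=c_1/16$. With this $c$ we also have $\kappa\leq(eP)^{-cL}$ for all $L\geq2$.
\end{proof}

\section{Proof of Dependence on the Data Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
We compute $\nu_{x,y}$. Let $Y=-\eta\ell'(h,y)[H,\rho]$. In~\eqref{eq:sgd} we have $S_jU_jR_j=S_{j-1}$, $S_n=I$ and $S_0=V$. The updated factor $U_jR_j$ equals $S_j^\dagger e^YS_{j-1}$. The updated circuit therefore telescopes to $e^{nY}V$.

Write $\psi=V\ket0=\cos(\alpha/2)\psi_++\sin(\alpha/2)\psi_-$, where $\psi_\pm$ are unit vectors in the eigenspaces of $H$ and $\alpha\in[0,\pi]$. Then $h=\cos\alpha$. Under $\mu$, the variables $\psi_+,\psi_-,\alpha$ are independent, the first two are uniform, and $\alpha$ has density proportional to $\sin^{d-1}\alpha$. With $\psi^\perp=-\sin(\alpha/2)\psi_++\cos(\alpha/2)\psi_-$,
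\[
[H,\rho]=-\sin\alpha\,\big(\ket{\psi^\perp}\!\bra\psi-\ket\psi\!\bra{\psi^\perp}\big).
\]
So the update keeps $\psi_\pm$ and replaces $\alpha$ by
\[
G(\alpha)=\alpha+2n\eta\,\ell'(\cos\alpha,y)\sin\alpha .
\]

The map $G$ fixes $0$ and $\pi$, and $|G'-1|\leq a$. It is thus a diffeomorphism of $[0,\pi]$, and $G(\alpha)=(1-a)\alpha+a\alpha^*$ for some $\alpha^*\in[0,\pi]$. Concavity of the sine gives $\sin G(\alpha)\geq(1-a)\sin\alpha$. The density of $\nu_{x,y}$ at angle $G(\alpha)$ is
\[
\frac1{G'(\alpha)}\Big(\frac{\sin\alpha}{\sin G(\alpha)}\Big)^{d-1}\leq(1-a)^{-d}.
\]
Apply Lemma~\ref{lem:step} and~\eqref{eq:tele}. For the last claim, use $(1-1/d)^{-d}\leq4$.
\end{proof}

\section{Proof of Dependence on the Number of Repetitions}

We identify $\mathfrak{so}(3)$ with $\mathbb R^3$ under the cross product.

\begin{lemma}\label{lem:alg}
Let $\mathfrak g$ be a real vector space of maps $X\to\mathbb R^3$ that contains the constants and is closed under pointwise cross products. Then $\mathfrak g=\mathcal A^3$ for a unital algebra $\mathcal A$ of real functions on $X$.
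\end{lemma}

\begin{proof}
Let $\mathcal A=\{a:ae_1\in\mathfrak g\}$. Crossing with constants shows that $ae_j\in\mathfrak g$ for one $j$ if and only if this holds for all $j$. For $\xi\in\mathfrak g$ and $i\neq j$ we have $e_i\times(e_j\times\xi)=\xi_ie_j$, so $\mathfrak g=\mathcal A^3$. Finally, $ae_1\times be_2=ab\,e_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We use gates on the first qubit only and work with Bloch rotations. Put $A_0=I$, $A_l=O_l\cdots O_1$ and $W=A_L$.

\emph{Step 1: a word that computes $f$.} Let $X=\SO(3)^m$, with coordinates $O_1,\dots,O_m$. Let $\mathcal G$ be the uniform closure of the group of maps $X\to\SO(3)$ generated by
\begin{equation}\label{eq:gen}
A_l^{-1}UA_l\qquad(0\leq l\leq m,\ U\in\SO(3)).
\end{equation}
Let $\mathfrak g$ consist of the continuous $\xi:X\to\mathbb R^3$ with $\exp(t\xi)\in\mathcal G$ for all $t$. The Lie product and commutator formulas converge uniformly on $X$, so $\mathfrak g$ is a closed Lie algebra. It contains the constants and the maps $A_l^{-1}v$ for $v\in\mathbb R^3$.

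By Lemma~\ref{lem:alg}, $\mathfrak g=\mathcal A^3$ for a closed unital algebra containing all entries of $A_1,\dots,A_m$. These entries separate points, so $\mathcal A=C(X)$ by Stone--Weierstrass. In particular, $\mathcal G$ contains the rotation about the $y$ axis by $\arccos f$, whose $zz$ entry is $f$. Hence some product of $J=J(f,\epsilon)\geq1$ maps of the form~\eqref{eq:gen} has $zz$ entry uniformly within $\epsilon/2$ of $f$.

\emph{Step 2: cancelling $W$.} Let $q_0,q_1,\dots$ be half-turns about independent uniform axes. Put $\omega_0=W$ and $\omega_{i+1}=(q_i\omega_i)^2$. Represent rotations by unit quaternions, and let $w_i$ be the vector part of $\omega_i$. The scalar part of $q_i\omega_i$ is $-\langle q_i,w_i\rangle$, so $|w_{i+1}|\leq2|\langle q_i,w_i\rangle|$.

A coordinate of a uniform unit vector is uniform on $[-1,1]$. Thus $\E|w_k|^{1/2}\leq(2\sqrt2/3)^k$. In operator norm $\|\omega_k-I\|=2|w_k|\leq2|w_k|^{1/2}$. Averaging also over $x$, we can fix the axes so that
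\[
\E_x\|\omega_k-I\|\leq2(2\sqrt2/3)^k .
\]
With the axes fixed, $\omega_k=c_{2^k}W\cdots c_2Wc_1W$ for constant rotations $c_i$.

\emph{Step 3: the circuit.} For $l\geq1$, the rotation $WA_l^{-1}UA_l=O_L\cdots O_{l+1}UO_l\cdots O_1$ is one repetition with a single nontrivial gate. Hence $\omega_kA_l^{-1}UA_l$ is a block of $2^k$ repetitions, with each $c_i$ absorbed into the last gate of a repetition. For $l=0$ use the block $U\omega_k$. Each block is at distance $\|\omega_k-I\|$ from the corresponding map~\eqref{eq:gen}.

Concatenate the $J$ blocks, and choose $k$ with $2J(2\sqrt2/3)^k\leq\epsilon/2$. This proves the theorem with $P=J2^k$.
\end{proof}

\section{Proof of Bounds on the Prediction Error}

\subsection{Online Training}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
Let $f^{x,y}$ be the function $\rho\mapsto\varphi(\Tr[H\rho],y)$ minus its mean. Then $\|f^{x,y}\|_2^2\leq1/4$, and Lemma~\ref{lem:decor} gives $\int(\err_\varphi-\overline\err_\varphi)^2d\mu\leq\kappa/4$. Chebyshev's inequality proves the first claim.

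For the second, $\kappa\leq\epsilon^4$ and $\|\Law(\theta_t)-\mu\|_{\TV}\leq t\epsilon^4$. Summing over $0\leq t\leq1/\epsilon$ bounds the failure probability by $\epsilon/2+\epsilon^2\leq2\epsilon$.
\end{proof}

\subsection{Joint Mixing of the Repetitions}

The rest of this appendix proves Theorem~\ref{thm:batch}. Constants may depend on $P,\sigma,\beta,\ell$, and $\varepsilon_L$ denotes a quantity of the form $Ce^{-cL}$. We write $U_{p,l}\in\SO(3)$ for the Bloch rotation of $R(\theta_{p,l})$, and $\vartheta_{p,l}=\theta_{p,l,2}$ for its middle angle.

Put $k_0=16P^2$. Call layer $l$ \emph{separated} if all the numbers $\vartheta_{p,l}\pm\vartheta_{q,l}$, $p<q$, are at distance at least $1/k_0$ from $2\pi\mathbb Z$. Since $(U_{p,l})_{zz}=\cos\vartheta_{p,l}$, the $P$ gates of a separated layer are distinct. For $P=1$ every layer is separated.

\begin{lemma}\label{lem:mix}
Let the data be $\sigma$-perturbed, and let $J$ be an interval of layers of which $s$ are separated. Let $S_p$ be the ordered product of $U_{p,l}O_l$ over $l\in J$. Let $f$ be a polynomial of degree at most $r$ in the entries of $P$ rotations, with $|f|\leq1$ on $\SO(3)^P$. Then
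\[
\Big|\E[f(S_1,\dots,S_P)\mid z,y]-\int_{\SO(3)^P}f\Big|\leq Ce^{-cs},
\]
where the integral is against Haar measure and $c,C>0$ depend only on $P,\sigma,r$.
\end{lemma}

\begin{proof}
Such polynomials are combinations, with bounded coefficients, of the matrix entries of finitely many irreducible unitary representations. It suffices to show $\|\E[\pi(S_1,\dots,S_P)\mid z,y]\|\leq Ce^{-cs}$ for a fixed nontrivial one, $\pi$.

Let $\Pi$ project onto the vectors fixed by the diagonal copy of $\SO(3)$, and let $M_l=\E[\pi(O_l,\dots,O_l)\mid z,y]$. This matrix commutes with $\Pi$ and is the identity on its range. It is a product of three Gaussian averages of rotations, about the $z$, $y$ and $z$ axes. Each average strictly shortens every vector not fixed by the rotations about its axis. Rotations about these two axes generate $\SO(3)$. By compactness of the three means modulo $2\pi$, there is a uniform $\varrho\in(0,1)$ with $\|M_l(I-\Pi)\|\leq\varrho$.

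Put $D=\Pi+\sqrt\varrho\,(I-\Pi)$. Then $M_l=D\widetilde M_lD$ with $\|\widetilde M_l\|\leq1$. The layers are independent given $(z,y)$, so the norm to be bounded is at most
\[
\prod_{l\in J,\ l\neq\max J}\|D\,\pi(U_{1,l},\dots,U_{P,l})\,D\| .
\]

Every factor is at most one. If a factor equals one, there is $v\neq0$ such that both $v$ and $\pi(U_{1,l},\dots,U_{P,l})v$ lie in the range of $\Pi$. Then $v$ is annihilated by the Lie algebra generated by all $(a,\dots,a)$ and $(U_{1,l}^{-1}a,\dots,U_{P,l}^{-1}a)$, $a\in\mathbb R^3$.

Apply Lemma~\ref{lem:alg} with $X=\{1,\dots,P\}$. If the layer is separated, then $\mathcal A$ separates points, so this Lie algebra is all of $\mathfrak{so}(3)^P$. That is impossible for a nontrivial irreducible $\pi$. The separated angles form a compact set modulo $2\pi$, so their factors are uniformly less than one.
\end{proof}

Split the layers into the halves $J_1=\{1,\dots,\lfloor L/2\rfloor\}$ and $J_2=\{\lfloor L/2\rfloor+1,\dots,L\}$. For each half $J$, each pair $p<q$, each sign and each integer $1\leq k<k_0$, define the statistic
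\begin{equation}\label{eq:phi}
\Phi(\theta)=\sum_{l\in J}\cos\big(k(\vartheta_{p,l}\pm\vartheta_{q,l})\big).
\end{equation}
There are boundedly many such statistics. Call $\theta$ \emph{typical} if each of them is at most $|J|(e^{-k^2}+2/k_0)$.

The Fej\'er kernel $1+2\sum_{1\leq k<k_0}(1-k/k_0)\cos kt$ is nonnegative, and it is at least $k_0/2$ for $|t|\leq1/k_0$. For typical $\theta$, its average at $t=\vartheta_{p,l}\pm\vartheta_{q,l}$ over $l\in J$ is at most $1+2\sum_{k\geq1}e^{-k^2}+2\leq4$. Each pair and sign therefore spoils at most a fraction $8/k_0$ of the layers. So at least half of the layers in each of $J_1,J_2$ are separated.

Apply Lemma~\ref{lem:mix} to all the layers and to $f=(S_P\cdots S_1)_{zz}$, which has Haar mean zero. This gives
\begin{equation}\label{eq:typical}
|\err(\theta)-\tfrac12|\leq\varepsilon_L\qquad\text{for every typical }\theta .
\end{equation}
It remains to show that the iterates stay typical.

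\subsection{Moments of the Gradient}

\begin{lemma}\label{lem:grad}
Let $\theta$ be typical and let $J$ be a half. For $j=(p,l)$ with $l\in J$, put $g_j=\partial\ell(h_\theta(x),y)/\partial\vartheta_{p,l}$. There are $\lambda\in[c,C]$ and a symmetric matrix $\Sigma$ such that
\[
|\E g_j|\leq\varepsilon_L,\qquad|\E g_ig_j-\Sigma_{ij}|\leq\varepsilon_L,\qquad
\|\Sigma\|\leq C,\qquad\sum_j|\Sigma_{jj}-\lambda|\leq C,
\]
and $\Sigma_{ij}=0$ whenever $i$ and $j$ belong to different repetitions.
\end{lemma}

\begin{proof}
Condition on $(z,y)$ and on the features in $J$. Then $g_j$ and $g_ig_j$ are bounded polynomials of bounded degree in the $P$ products over the other half. By Lemma~\ref{lem:mix}, replacing those products by independent Haar rotations changes their expectations by at most $\varepsilon_L$. We make this replacement, and let $\Sigma$ be the resulting unconditional second-moment matrix. The circuit now alternates Haar rotations with the products $S_p$ over $J$.

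Let $a_p$ be the Bloch vector just after $S_p$. Let $b_p$ be the measurement axis propagated backwards to the same point. Then $h=\langle a_p,b_p\rangle$ is uniform on $[-1,1]$, and
\[
g_{p,l}=\langle u_{p,l},w_p\rangle,\qquad w_p=\ell'(h,y)\,a_p\times b_p .
\]
Here $u_{p,l}$ is the unit axis of the rotation by $\vartheta_{p,l}$, transported to the end of $S_p$. It is fixed by the conditioning. Write $\E'$ for the average over the Haar rotations. Put $\lambda_y=\frac13\E'[\ell'(h,y)^2(1-h^2)]>0$ and $\lambda=\E\lambda_y$.

For all repetitions but one, $S_p$ lies between two Haar rotations, as $AS_pA'$. For fixed $O\in\SO(3)$, substitute $A\mapsto AO^{-1}$ and $A'\mapsto S_p^{-1}OS_pA'$. This preserves the joint law and every $w_q$ with $q\neq p$, and it sends $w_p$ to $Ow_p$. Hence
\[
\E'w_p=0,\qquad\E'w_pw_q^\top=0\quad(q\neq p),\qquad\E'w_pw_p^\top=\lambda_yI .
\]
The exception is $p=1$ when $J=J_1$, and $p=P$ when $J=J_2$. There one of $a_p,b_p$ is a fixed vector $o$, namely $S_1e_z$ or $e_z$, and the other is uniform. So $\E'w_p=0$ and $\E'w_pw_p^\top=\frac32\lambda_y(I-oo^\top)$. This proves the claims on the means and on different repetitions.

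Now average over the features in $J$, keeping $(z,y)$ fixed. For $l<l'$ we can write $\langle u_{p,l},u_{p,l'}\rangle=\langle v',Sv\rangle$. Here $S$ is the product of the layers of repetition $p$ strictly between $l$ and $l'$, and the unit vectors $v,v'$ are independent of $S$. Lemma~\ref{lem:mix} with $P=1$ bounds the expectation by $Ce^{-c|l-l'|}$. For any coefficients $\zeta$ it follows that
\[
0\leq\zeta^\top\Sigma\zeta\leq C\sum_p\E\Big|\sum_l\zeta_{p,l}u_{p,l}\Big|^2\leq C|\zeta|^2 .
\]

Finally, $\Sigma_{jj}=\lambda$ outside the exceptional repetition. Inside it, $\langle u_{p,l},o\rangle$ also has the form $\langle v',Sv\rangle$. Now $S$ is the product of the layers before $l$ if $J=J_1$, and of those after $l$ if $J=J_2$. The same lemma shows that its second moment is $1/3+O(e^{-c\min(l,L-l)})$. Thus $\Sigma_{jj}=\lambda+O(e^{-c\min(l,L-l)})$, and these errors have a bounded sum.
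\end{proof}

\subsection{Minibatch Training}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
For $P=1$ every $\theta$ is typical, so assume $P\geq2$. Let $\delta_0\in(0,1]$ be a constant fixed below. Put $\delta=\delta_0\eta/B\leq\delta_0/L$ and $\tau=\eta^2/B$. The constants in Steps 2 and 3 do not depend on $\delta_0$.

\emph{Step 1: the training set.} The functions $g_j$ and $g_ig_j$ are bounded, $2\pi$-periodic in each angle, and $CL$-Lipschitz in the sup norm of $\theta$. Apply Hoeffding's inequality on a grid of $(CL/\delta)^{3PL}$ points. If $M\geq CL\delta^{-2}\log(L/\delta)$, then with probability at least $1-e^{-L}$ all their training averages are within $\delta$ of their expectations, simultaneously for all $\theta$. Since $B/\eta\geq L$, this condition on $M$ follows from the hypothesis. Fix such a training set. For $M=\infty$ this step is not needed.

\emph{Step 2: momentum.} Use the standard auxiliary sequence $\tilde\theta_t=\theta_t-\frac{\eta\beta}{1-\beta}v_t$. It satisfies $\tilde\theta_{t+1}=\tilde\theta_t-\eta\bar g_t$. All coordinates of $\bar g_t$ and $v_t$ are bounded, and $\eta L\leq1$. Every statistic~\eqref{eq:phi} therefore obeys
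\begin{equation}\label{eq:incr}
|\Phi(\theta_t)-\Phi(\tilde\theta_t)|\leq C,\qquad|Y_t|\leq C,\qquad Y_t:=\Phi(\tilde\theta_{t+1})-\Phi(\tilde\theta_t).
\end{equation}

\emph{Step 3: drift.} Fix a statistic, with its $J,p,q,k$ and sign. Suppose that $\theta_t$ is typical, and write $\E_t$ for the expectation given the past. Let $D_j=-\eta(\bar g_t)_j$ be the increment of the middle angle $j$ in $J$. The minibatch consists of $B$ independent draws, so Lemma~\ref{lem:grad} and Step 1 give
\[
\E_tD_j=O(\delta_0\tau+\varepsilon_L),\qquad
\E_tD_iD_j=\tau\Sigma_{ij}+O(\delta_0\tau/L+\varepsilon_L).
\]
Put $\phi_l=k(\tilde\vartheta_{p,l}\pm\tilde\vartheta_{q,l})$ and $s_l=k(D_{p,l}\pm D_{q,l})=O(\eta)$. Taylor's formula gives
\[
Y_t=-\sum_ls_l\sin\phi_l-\frac12\sum_ls_l^2\cos\phi_l+O\Big(\eta\sum_ls_l^2\Big).
\]
The entries of $\Sigma$ between $p$ and $q$ vanish, and its diagonal equals $\lambda$ up to a bounded total error. Hence
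\[
\E_tY_t=-k^2\lambda\tau\,\Phi(\tilde\theta_t)+O\big(\tau(\delta_0L+1)+L\varepsilon_L\big).
\]
Using $\|\Sigma\|\leq C$ for the linear term, and $\sum_ls_l^2\leq C$ for the others, we also get
\[
\E_tY_t^2\leq C(\tau L+L^2\varepsilon_L).
\]

Now fix $\delta_0$ small and take $L$ large. Whenever $\Phi(\tilde\theta_t)\geq|J|/k_0$, we have $\E_tY_t\leq-c\tau L+CL\varepsilon_L$. Choose a small constant $\gamma>0$ with $\gamma|Y_t|\leq1$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$, in this situation
\begin{equation}\label{eq:drift}
\E_te^{\gamma Y_t}\leq1+\varepsilon',\qquad\varepsilon'=CL^2\varepsilon_L .
\end{equation}

\emph{Step 4: the exit time.} Let $X_t=\Phi(\tilde\theta_t)-|J|(e^{-k^2}+1/k_0)$. At initialization the summands of $\Phi$ are independent with mean $e^{-k^2}$. By Hoeffding's inequality, $X_0\leq0$ for all statistics with probability at least $1-Ce^{-cL}$. Fix such an initialization.

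Let $t^*$ be the first time at which $\theta_t$ is not typical, and put $Z_t=\exp(\gamma X_{\min(t,t^*)})$. Suppose $t<t^*$. If $X_t\geq0$, then~\eqref{eq:drift} applies. If $X_t<0$, then $Z_{t+1}\leq e$. Therefore $\E Z_{t+1}\leq(1+\varepsilon')\E Z_t+e$, and $\E Z_T\leq C(T+1)$ for $T\leq1/\varepsilon'$.

If $t^*\leq T$, then~\eqref{eq:incr} gives $X_{t^*}\geq|J|/k_0-C$ for some statistic. Markov's inequality and a union bound yield
\[
\Pr[t^*\leq T]\leq C(T+1)\,e^{-\gamma L/(3k_0)} .
\]
Take $T=\lfloor e^{cL}\rfloor$ with $c$ small, and add the failure probabilities of the training set and the initialization. Together with~\eqref{eq:typical}, this proves the theorem.
\end{proof}

\end{document}
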